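# A Short Proof of the Deviation Bound behind Orlicz Random Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier features approximate kernel derivatives by averages of functions that grow polynomially in the sampled frequencies. Chamakh, Gobet and Szabó (2020) controlled the resulting error with a finite-sample deviation bound for unbounded empirical processes under an $\alpha$-exponential Orlicz condition. Their proof relies on the Klein–Rio inequality, Talagrand's inequality for Orlicz norms of sums, the Hoffmann-Jørgensen inequality and an estimate of the incomplete Gamma function. We prove their theorem without any of these results. A short induction on the sample size, based on Jensen's inequality, handles the truncated process, and a product estimate handles the remainder. The only result we quote is Dudley's entropy bound, whose constant is part of the statement. The assumptions and the range of deviations are unchanged, and the constants in the tail improve to absolute numbers.

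**Keywords:** unbounded empirical processes, exponential Orlicz norm, weak variance, one-sided truncation, random Fourier features

## 1. Introduction

Kernel methods are often scaled to large data sets by writing a shift-invariant kernel as a Fourier integral and sampling its spectral measure. This is the random Fourier feature (RFF) method of Rahimi and Recht (2007). Differentiating the kernel puts a monomial in the frequency under the integral. The uniform error of the RFF approximation of a kernel derivative is therefore the supremum of an empirical process indexed by unbounded functions. Theorem 1 of Chamakh et al. (2020) bounds the tail of such a supremum, and their RFF guarantees are deduced from it.

The aim of this paper is an elementary proof of that theorem. The closest earlier arguments cut the summands at a fixed level and treat the two parts as follows.

- **Bounded part**: One applies the concentration inequality of Talagrand (1996) or one of its refinements. These have been proved by the entropy method (Massart, 2000; Bousquet, 2002; Klein and Rio, 2005) and by infimum convolution (Samson, 2007). The streamlined proof of Ledoux (2019) uses tensorization of entropy and the Herbst argument. It gives a bound in terms of the strong variance, and the usual passage from there to the weak variance needs the contraction principle.

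- **Unbounded part**: Adamczak (2008) combines the Hoffmann-Jørgensen inequality with an Orlicz norm inequality that Talagrand (1989) obtained by isoperimetry. Chamakh et al. (2020) follow this route and track the constants. Adamczak and Kutek (2023) extend it to general Orlicz functions, again by isoperimetry. For tails controlled by moments, see Lederer and van de Geer (2014), and the martingale approach of Marchina (2021) for i.i.d. samples.

- **Truncation bias**: Truncated variables are not centered, so they must be recentered and the error must be bounded. Chamakh et al. (2020) do this with an inequality of Alzer (1997).

| Work | Bounded part | Unbounded part | Truncation bias |
|---|---|---|---|
| Adamczak (2008) | Klein–Rio | Hoffmann-Jørgensen, Talagrand (1989) | Hoffmann-Jørgensen |
| Chamakh et al. (2020) | Klein–Rio | Hoffmann-Jørgensen, Talagrand (1989), convexification | Alzer |
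| This paper | induction and Jensen's inequality | $(x+y)^\gamma\le x^\gamma+y^\gamma$ and independence | does not arise |

Table 1: Tools used to pass from the mean of the supremum to its tail.

Our main step is Proposition 3. It compares the Laplace transform of the supremum of a process truncated *from above only* with an expected supremum of the *untruncated* process. Once an arbitrary offset is allowed inside the supremum, the comparison reduces to a single summand, where it follows from a scalar inequality. The weak variance appears directly, and nothing has to be recentered.

Several ideas are borrowed. Cutting at a multiple of the expected maximal envelope is classical and is done by Adamczak (2008). Our induction follows the pattern by which infimum convolution inequalities tensorize (Maurey, 1991; Samson, 2007; Gozlan et al., 2017). Testing a supremum at the index that is optimal when one summand is removed is familiar from the entropy method (Bousquet, 2002). The comparison of a sum with a maximum in Section 5.4 is a variant of a standard fact (Talagrand, 1989, Lemma 8). We are not aware of an earlier appearance of Proposition 3.

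Section 2 fixes the notation and the problem. The results are stated in Section 3, and the facts we need about the Orlicz norm in Section 4. Section 5 contains all the proofs.

## 2. Problem Formulation

**Notations:** We write $[M]=\{1,\dots,M\}$, $x\wedge y=\min(x,y)$, $x\vee y=\max(x,y)$ and $x_+=x\vee0$. For a finite set $T$ and $a\in\mathbb R^T$, the largest coordinate of $a$ is $\max(a)$. Squares, truncations and expectations of vectors are taken coordinatewise. The Euclidean diameter of a compact set $T$ is $|T|$. For a pseudo-metric $D$ on $T$, the covering number $N(\delta,D,T)$ is the least number of closed $D$-balls of radius $\delta$, centered in $T$, that cover $T$. The class $\mathcal F_{\mathcal P(n)}$ consists of the functions $f:\mathbb R^d\to\mathbb R$ with $\sup_{\mathbf x}|f(\mathbf x)|/(1+\|\mathbf x\|_2^n)<\infty$. All functions are measurable. For $\alpha>0$,

$$\Psi_\alpha(x)=e^{x^\alpha}-1,\qquad \|\mathbf X\|_{\Psi_\alpha}=\inf\left\{u>0:\mathbb E\,\Psi_\alpha(\|\mathbf X\|_2/u)\le1\right\}.$$

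Let $Y_1,\dots,Y_M$ be independent centered processes indexed by a nonempty set $T$. The task is to bound the upper tail of

$$Z=\sup_{\mathbf t\in T}\sum_{m\in[M]}Y_m(\mathbf t).$$

For a given $\gamma\in(0,1]$, the bound is expressed through

$$F_m=\sup_{\mathbf t\in T}|Y_m(\mathbf t)|,\quad F=\max_{m\in[M]}F_m,\quad \mu=\mathbb EF,\quad U=\|F\|_{\Psi_\gamma},\quad v=\sup_{\mathbf t\in T}\sum_{m\in[M]}\mathbb E\,Y_m(\mathbf t)^2. \tag{1}$$

We assume $U>0$ throughout, since otherwise $Z=0$ almost surely. Empirical processes correspond to $Y_m(\mathbf t)=f_{\mathbf t}(\mathbf X_m)$. In the RFF application, $\mathbf X_m$ is the $m$-th frequency and $\mathbf t$ is the difference of the two arguments of the kernel.

## 3. Main Result

We work under the assumptions of Chamakh et al. (2020).

1. **Compact parameterization**: The functions $f_{\mathbf t}:\mathbb R^d\to\mathbb R$ are indexed by a compact set $T\subset\mathbb R^{d'}$.
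2. **Lipschitz condition**: For some $n>0$ and some non-negative $L\in\mathcal F_{\mathcal P(n)}$,
   - (a) $|f_{\mathbf t_0}|\le L$ for some $\mathbf t_0\in T$;
   - (b) $|f_{\mathbf s}-f_{\mathbf t}|\le L\,\rho(\|\mathbf s-\mathbf t\|_2)$ for all $\mathbf s,\mathbf t\in T$;
   - (c) $\rho:[0,|T|]\to[0,\infty)$ is continuous and strictly increasing, $\rho(0)=0$, and
$$I_\rho(|T|):=\rho(|T|)\int_0^1\sqrt{\log\left(1+\frac{2|T|}{\rho^{-1}(u\rho(|T|))}\right)}\,\mathrm du<\infty,\qquad I_\rho(0):=0.$$
3. **Independence, finite Orlicz norm**: The $\mathbb R^d$-valued variables $\mathbf X_1,\dots,\mathbf X_M$ are independent, and there is $\alpha>0$ with $\|\mathbf X_m\|_{\Psi_\alpha}<\infty$ for all $m$.
4. **Centering**: $\mathbb Ef_{\mathbf t}(\mathbf X_m)=0$ for all $\mathbf t$ and $m$.

**Theorem 1 (Deviation bound under polynomial growth)** *Let Assumptions 1–4 hold with $\gamma:=\alpha/n\le1$. Define $\mu,U,v$ by (1) with $Y_m(\mathbf t)=f_{\mathbf t}(\mathbf X_m)$, and put $\sigma^2=v/M$. With $C_D$ the constant of Dudley's bound (Theorem 5), let*

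$$B=2C_D\sqrt{d'}\,\frac{\mathbb E\left[\|L\|_{L^2(\mathbf X_{1:M})}\right]}{\sqrt M}\,I_\rho(|T|),\qquad \|L\|_{L^2(\mathbf X_{1:M})}=\Big(\frac1M\sum_{m\in[M]}L^2(\mathbf X_m)\Big)^{1/2}.$$

*Then, for every $\varepsilon>0$ with $\varepsilon\ge6B$,*

$$\mathbb P\left(\sup_{\mathbf t\in T}\frac1M\sum_{m\in[M]}f_{\mathbf t}(\mathbf X_m)\ge\varepsilon\right)\le2e^{-\left(\frac{M\varepsilon}{12U}\right)^\gamma}+e^{-\frac{M\varepsilon^2}{70\sigma^2+116\mu\varepsilon}}. \tag{2}$$

*In particular, for all $K\ge4$ and $c\ge2\mu$, this probability is at most*

$$2e^{-\left(\frac{M\varepsilon}{3KU}\right)^\gamma}+e^{-\frac{M\varepsilon^2}{72\sigma^2+84c\varepsilon}}. \tag{3}$$

The parameterization and the growth condition serve only to show that $\mathbb EZ\le MB$ and $U<\infty$. The tail estimate itself is general.

**Theorem 2 (General deviation bound)** *Let $T$ be countable, let $Y_1,\dots,Y_M$ be independent and centered, and let $\gamma\in(0,1]$ and $0<U<\infty$. For all $r,y>0$,*

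$$\mathbb P(Z\ge3\,\mathbb EZ+r+y)\le2e^{-(y/U)^\gamma}+e^{-\frac{r^2}{12v+48\mu r}}. \tag{4}$$

The second term of (4) comes from the following comparison.

**Proposition 3 (Laplace transform versus expected maximum)** *Let $T$ be finite, and let $Y_1,\dots,Y_M$ be independent, centered, square-integrable random vectors in $\mathbb R^T$. Put*

$$\overline Y_m=Y_m\wedge\log2,\qquad V_m=3\left(Y_m+\mathbb E[Y_m^2]\right).$$

*Then, for every $a\in\mathbb R^T$,*

$$\log\mathbb E\exp\max\Big(a+\sum_{m\in[M]}\overline Y_m\Big)\le\mathbb E\max\Big(a+\sum_{m\in[M]}V_m\Big). \tag{5}$$

**Remark 4**

(i) ***The original constants***: Theorem 1 of Chamakh et al. (2020) is the bound (3), for the same range of $\varepsilon$, with particular values of $c$ and $K$. Their $c$ is the maximum of $8\mu$ and a second term, so $c\ge8\mu$. Their $K$ is

$$K_\gamma=2^{\frac1\gamma-1}\left(C_\gamma\left[16B_\gamma+2^{\frac1\gamma-1}(1+A_\gamma)\right]+8A_\gamma\right).$$

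Here $C_\gamma>0$ is the constant of Talagrand (1989, Theorem 3), $B_\gamma=(\Psi_\gamma^{(l)})^{-1}(1)$, $A_\gamma=B_\gamma/\Psi_\gamma^{-1}(1)$, and $\Psi_\gamma^{(l)}$ is an increasing convex minorant of $\Psi_\gamma$.[^1] Hence $A_\gamma\ge1$ and $K_\gamma\ge8$. Their theorem is thus a special case of Theorem 1, whichever admissible $C_\gamma$ and $C_D$ are chosen.

(ii) ***RFF specialization***: The RFF corollaries of Chamakh et al. (2020) need $K_\gamma$ to be bounded over a range of $\gamma$, for which they refer to the proof of Talagrand's theorem. This step can now be dropped, because $K=4$ works for every $\gamma\in(0,1]$.

(iii) ***Scope***: Inequality (4) controls deviations above $3\,\mathbb EZ$. It does not recover the two-sided concentration around $\mathbb EZ$ of Klein and Rio (2005). Theorem 1 does not require this, since its range starts at $6B$.

[^1]: For $\gamma=1$, $\Psi_\gamma^{(l)}=\Psi_\gamma$. For $\gamma<1$, let $x_\gamma$ be the inflection point of $\Psi_\gamma$ and $\tilde x_\gamma=\inf\{x\ge x_\gamma:\Psi_\gamma(x)\le x\Psi_\gamma'(x)\}$. The function $\Psi_\gamma^{(l)}$ is obtained by replacing $\Psi_\gamma$ on $[0,\tilde x_\gamma]$ with its chord. We have $x\Psi_\gamma'(x)\le\Psi_\gamma(x)$ on $(0,\tilde x_\gamma)$, by concavity up to $x_\gamma$ and by definition afterwards. So $\Psi_\gamma(x)/x$ is non-increasing there, and the chord lies below the graph.

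## 4. Properties of the Orlicz Norm

We use three properties of $\|\cdot\|_{\Psi_\gamma}$ for $\gamma\in(0,1]$. Let $F\ge0$ be a random variable and $U=\|F\|_{\Psi_\gamma}$.

(i) Normalization: If $0<U<\infty$, then $\mathbb E\,\Psi_\gamma(F/U)\le1$, and all moments of $F$ are finite.

(ii) Polynomial growth: If $\gamma=\alpha/n$, $\|\mathbf X_m\|_{\Psi_\alpha}<\infty$ for $m\in[M]$, and $F\le C(1+\max_m\|\mathbf X_m\|_2^n)$ for a constant $C$, then $U<\infty$.

(iii) Sum of excesses: Let $F=\max_{m\in[M]}F_m$ with independent $F_m\ge0$, and let $0<U<\infty$. If $b\ge16\,\mathbb EF$, then for all $y>0$

$$\mathbb P\Big(\sum_{m\in[M]}(F_m-b)_+\ge y\Big)\le2e^{-(y/U)^\gamma}.$$

These properties are proved in Section 5.4.

## 5. Proofs

We prove Proposition 3, Theorem 2 and Theorem 1 in this order, followed by the properties of Section 4. Dudley's bound is recalled in Section 5.5.

### 5.1 Proof of Proposition 3

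The function $\phi(x)=e^x\wedge2$ is 2-Lipschitz and satisfies $\phi(x)\le1+x+x^2$. For $x\le\log2$, this bound is Taylor's formula with a second derivative at most 2. Beyond $\log2$, the left side is constant and the right side increases. Consequently

$$\phi(h)\le1+u+u^2+2(h-u)\qquad\text{whenever }u\le h. \tag{6}$$

We prove (5), for all $a$ simultaneously, by induction on $M$.

- **One summand**: Adding a constant to all coordinates of $a$ shifts both sides of (5) equally. We may therefore assume that $a\le0$ and $a(\mathbf t_*)=0$ for some $\mathbf t_*\in T$. Set
$$u=Y_1(\mathbf t_*),\qquad h=\max\left(a+Y_1+\mathbb E[Y_1^2]\right).$$
The coordinate $\mathbf t_*$ shows that $h\ge u+\mathbb E[u^2]$. Since $\mathbb Eu=0$, we get $h\ge u$ and $\mathbb Eh\ge\mathbb E[u^2]$. Moreover, $\max(a+\overline Y_1)\le h\wedge\log2$. Thus (6) gives
$$\mathbb E\,e^{\max(a+\overline Y_1)}\le\mathbb E\,\phi(h)\le1+\mathbb E[u^2]+2\,\mathbb Eh\le1+3\,\mathbb Eh\le e^{3\mathbb Eh}.$$
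Finally, $3h=\max(3a+V_1)\le\max(a+V_1)$ because $a\le0$.

- **Induction step**: The vectors $\xi=\overline Y_M$ and $\eta=\sum_{m<M}V_m$ are independent. With $H=\max(a+\xi+\eta)$,
$$\log\mathbb E\,e^{\max\left(a+\sum_{m\le M}\overline Y_m\right)}\overset{(a)}{\le}\log\mathbb E_\xi\,e^{\mathbb E_\eta H}\overset{(b)}{\le}\mathbb E_\eta\log\mathbb E_\xi\,e^{H}\overset{(c)}{\le}\mathbb E\max(a+\eta+V_M).$$
Step (a) is the induction hypothesis, applied for fixed $\xi$ with offset $a+\xi$. Step (c) is the case of one summand, applied for fixed $\eta$ with offset $a+\eta$. For (b), let $G=\log\mathbb E_\xi e^H$. This function of $\eta$ is integrable, since $\mathbb E_\xi H\le G\le\max(a+\eta)+\log2$. Jensen's inequality gives
$$\mathbb E_\xi\,e^{\mathbb E_\eta(H-G)}\le\mathbb E_\eta\mathbb E_\xi\,e^{H-G}=1,$$
which is (b). ∎

### 5.2 Proof of Theorem 2

By Section 4(i), the quantities $\mu$, $v$ and $\mathbb E|Z|$ are finite. Choose

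$$\lambda=\frac r{6v+24\mu r},\qquad b=\frac{\log2}\lambda.$$

Then $3\lambda v\le r/2$, and $b\ge24\mu\log2\ge16\mu$. The identity $x=x\wedge b+(x-b)_+$ yields

$$Z\le\underbrace{\sup_{\mathbf t\in T}\sum_{m\in[M]}\left(Y_m(\mathbf t)\wedge b\right)}_{=:\overline Z}+\underbrace{\sum_{m\in[M]}(F_m-b)_+}_{=:W}.$$

- **Bounding $\overline Z$**: Apply Proposition 3 with $a=0$ to the processes $\lambda Y_m$, restricted to finite sets that increase to $T$. By monotone convergence,
$$\log\mathbb E\,e^{\lambda\overline Z}\le3\lambda\,\mathbb EZ+3\lambda^2v.$$
Markov's inequality then gives
$$\mathbb P(\overline Z\ge3\,\mathbb EZ+r)\le e^{-\lambda r+3\lambda^2v}\le e^{-\lambda r/2}=e^{-\frac{r^2}{12v+48\mu r}}.$$

- **Bounding $W$**: By Section 4(iii), $\mathbb P(W\ge y)\le2e^{-(y/U)^\gamma}$.

A union bound proves (4). ∎

### 5.3 Proof of Theorem 1

By Assumption 2, the map $\mathbf t\mapsto f_{\mathbf t}(\mathbf x)$ is continuous and $|f_{\mathbf t}|\le(1+\rho(|T|))L$. Section 4(ii) therefore gives $U<\infty$. Replacing $T$ by a countable dense subset does not change $Z$ or the $F_m$, nor, by dominated convergence, $v$. So Theorem 2 applies.

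- **Bounding $\mathbb EZ$**: We show that $\mathbb EZ\le MB$. This is the standard entropy computation, which Chamakh et al. (2020) carry out for the truncated class. If $|T|=0$, then $\mathbb EZ=0$, so let $|T|>0$.

  Let $(\mathbf X_m')$ be an independent copy of the sample, and let $(s_m)$ be independent uniform signs, independent of both samples. Centering, Jensen's inequality and symmetry give
$$\mathbb EZ\le\mathbb E\sup_{\mathbf t\in T}\sum_{m\in[M]}s_m\left[f_{\mathbf t}(\mathbf X_m)-f_{\mathbf t}(\mathbf X_m')\right]\le2\,\mathbb E\sup_{\mathbf t\in T}\sum_{m\in[M]}s_mf_{\mathbf t}(\mathbf X_m). \tag{7}$$
  Fix the sample. The last process is continuous and centered. As $\cosh x\le e^{x^2/2}$, it is sub-Gaussian with respect to
$$D(\mathbf t,\mathbf t')=\Big(\sum_{m\in[M]}[f_{\mathbf t}(\mathbf X_m)-f_{\mathbf t'}(\mathbf X_m)]^2\Big)^{1/2}\le R\,\rho(\|\mathbf t-\mathbf t'\|_2),\qquad R:=\sqrt M\,\|L\|_{L^2(\mathbf X_{1:M})}.$$
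  A maximal subset of $T$ with Euclidean distances larger than $\delta$ is a $\delta$-net. The balls of radius $\delta/2$ around its points are disjoint and lie in one ball of radius $|T|+\delta/2$. Comparing volumes, it has at most $(1+2|T|/\delta)^{d'}$ points. Hence
$$N\big(uR\rho(|T|),D,T\big)\le\left(1+\frac{2|T|}{\rho^{-1}(u\rho(|T|))}\right)^{d'}\qquad(0<u<1),$$
  and this covering number is 1 for $u\ge1$. By Theorem 5, the conditional expectation of the last supremum in (7) is at most $C_D\sqrt{d'}\,R\,I_\rho(|T|)$. Therefore $\mathbb EZ\le2C_D\sqrt{d'}\,\mathbb E[R]\,I_\rho(|T|)=MB$.

- **Conclusion**: Since $\varepsilon\ge6B$, we have $3\,\mathbb EZ\le M\varepsilon/2$. Taking $r=5M\varepsilon/12$ and $y=M\varepsilon/12$ in (4) gives
$$\mathbb P(Z\ge M\varepsilon)\le2e^{-\left(\frac{M\varepsilon}{12U}\right)^\gamma}+e^{-\frac{M\varepsilon^2}{69.12\,\sigma^2+115.2\,\mu\varepsilon}}.$$
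This implies (2). The bound (3) follows because $3K\ge12$ and $84c\ge116\mu$. ∎

### 5.4 Proof of the Properties in Section 4

- **Property (i)**: Let $u\downarrow U$ in $\mathbb E\,\Psi_\gamma(F/u)\le1$ and use monotone convergence. The moments are finite because $\Psi_\gamma$ grows faster than any power.

- **Property (ii)**: For $u>0$ put $\theta=(C/u)^\gamma$. Since $x\mapsto x^\gamma$ is subadditive,
$$e^{(F/u)^\gamma}\le e^\theta\sum_{m\in[M]}e^{\theta\|\mathbf X_m\|_2^\alpha}.$$
The right side is integrable for large $u$. By dominated convergence, $\mathbb E\,\Psi_\gamma(F/u)\to0$ as $u\to\infty$.

- **Property (iii)**: Put $W_m=(F_m-b)_+$, $W=\sum_mW_m$, $\pi_m=\mathbb E\,\Psi_\gamma(W_m/U)$ and $q=\mathbb P(F\le b)$. Markov's inequality gives $q\ge15/16$. We have
$$\sum_{m\in[M]}\Psi_\gamma(W_m/U)\,\mathbf 1_{\{F_j\le b\text{ for all }j\ne m\}}\le\Psi_\gamma(F/U),$$
because at most one summand is non-zero. The $m$-th indicator is independent of $W_m$ and has mean at least $q$. Taking expectations and using (i), we obtain $q\sum_m\pi_m\le1$.

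  Now $W=0$ with probability $q$, and $W^\gamma\le\sum_mW_m^\gamma$. By independence,
$$q+e^{(y/U)^\gamma}\,\mathbb P(W\ge y)\le\mathbb E\,e^{(W/U)^\gamma}\le\prod_{m\in[M]}(1+\pi_m)\le e^{1/q}.$$
  The claim follows from $e^{1/q}-q\le e^{16/15}-\frac{15}{16}<2.91-0.93<2$. ∎

### 5.5 External Statement

The following result defines the constant $C_D$ in Theorem 1. It was used only to bound $\mathbb EZ$.

**Theorem 5 (Dudley entropy integral bound; van Handel, 2016, Corollary 5.25)** *There is a universal constant $C_D$ with the following property. If $(\zeta_t)_{t\in T}$ is a centered separable process on a pseudo-metric space $(T,D)$, and $\mathbb E\,e^{\lambda(\zeta_t-\zeta_s)}\le e^{\lambda^2D(s,t)^2/2}$ for all $\lambda\in\mathbb R$ and $s,t\in T$, then*

$$\mathbb E\sup_{t\in T}\zeta_t\le C_D\int_0^\infty\sqrt{\log N(\delta,D,T)}\,\mathrm d\delta.$$

The value $C_D=12$ is admissible. Theorem 1 holds with any admissible value.
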